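# Whom to Invite: Optimal Client Selection for Reciprocally Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The mechanism $\mathcal M^{\mathsf{Shap}}$ of Murhekar et al. (2025) gives every agent in a federation her Shapley share of the total accuracy. Competition for these shares can consume almost all the gains from federating. We keep the payments and ask which agents the server should invite to contribute. When data sets are substitutes, a lottery that depends only on the number of agents $n$ secures, in expectation, a $1/H_n$ fraction of the optimal welfare for all convex costs and all Nash equilibria. We then determine the best possible guarantee for each learning curve $f$. It is $(\kappa(f)+o(1))/\ln n$ for an explicit constant $\kappa(f)\in[1,2]$, which equals $2$ for every power law. One lottery attains all these bounds at once, and a server that knows every cost cannot improve the leading constant.

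## 1. Introduction

In federated learning (FL), agents bear private costs to supply data for a common model. Murhekar et al. (2025) counter free-riding with the mechanism $\mathcal M^{\mathsf{Shap}}$, under which an agent's accuracy plus her payment equals her Shapley share. It is budget-balanced, individually rational and fully reciprocal, and it uses no information about costs.

A Shapley share, however, also rewards data that merely duplicates the data of others. Agents therefore collect too much (Alkarmi et al., 2026). Two agents can waste nearly all the attainable welfare, and under the standard power-law accuracy $n$ agents may keep only an $O(1/n)$ fraction of it (Section 3).

The server has a second instrument besides payments: it selects its clients. Murhekar et al. sample clients only while computing the equilibrium of the whole federation. Selecting them *before* they choose their contributions changes the equilibrium itself. Too few clients leave useful data unused, while too many compete away its value. This raises our question:

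*With the Shapley payments left as they are, how much welfare can the server secure by choosing whom to invite? Does it need to know the costs?*

**Our Contributions.** Let $H_n=\sum_{k\le n}1/k$.

- **A guarantee for every $n$.** Inviting $k$ random agents with probability proportional to $1/k$ secures $1/H_n$ of the optimal welfare on every subadditive instance (Theorem 4.2).
- **A constant for every learning curve.** A small modification secures $(\kappa(f)-o(1))/\ln n$ whenever accuracies follow a curve $f$, with arbitrarily heterogeneous data (Theorem 4.3). For power laws and random coverage, $\kappa(f)=2$.
- **Optimality.** Knowing the costs does not improve this constant, even with identical agents (Theorem 5.1). Neither does giving a cost-agnostic server arbitrary random quotas (Theorem 5.2).

### 1.1. Related Work

Alkarmi et al. (2026) show that, for heterogeneous power laws, interior equilibria of $\mathcal M^{\mathsf{Shap}}$ never maximize welfare. They restore efficiency with a message-passing mechanism that gives up reciprocity. Bachrach et al. (2013) study a class of sharing rules that includes the Shapley value. They obtain constant welfare guarantees when the elasticity of costs is bounded away from one, and show that efficiency can decay like $1/n$ for linear costs. In the analogous cost-sharing game, Moulin (2008) obtains $1/n$ for general convex technologies, and order $1/\log n$ for the serial rule on restricted ones. Our logarithmic guarantee keeps the Shapley rule and needs no elasticity condition.

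Excess entry is a classical concern (Mankiw & Whinston, 1986), and shortlists have been used to raise effort in contests (Liu et al., 2025). We know of no earlier welfare analysis of invitations for $\mathcal M^{\mathsf{Shap}}$.

The closest technique comes from money burning (Hartline & Roughgarden, 2008), where Ezra (2026) obtains the tight factor $H_n$ for consumer surplus. As we recall it, his mechanism runs VCG on a random set of harmonically distributed size and telescopes the marginal values. We claim no credit for that lottery or that summation. Theorem 4.2 carries them over to Nash equilibria of a budget-balanced game in which nothing is reported. The constants $\kappa(f)$ and the matching lower bounds need different arguments.

We also use the potential of Hart & Mas-Colell (1989), its role in potential games (Monderer & Shapley, 1996; Ui, 2000; Neyman, 1997), and its random-partition formula (Casajus, 2014).

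## 2. Preliminaries

**Problem formulation.** Agent $i\in N=[n]$ contributes $s_i\in[0,\tau_i]$, receives a payoff $a_i(s)$, and pays a continuous, non-decreasing, convex cost $c_i(s_i)$. Write
$$A=\sum_i a_i,\qquad C(s)=\sum_i c_i(s_i),\qquad W=A-C,\qquad \mathsf{OPT}=\max_s W(s).$$
We normalize $A(0)=0$ and $c_i(0)=0$, so welfare is the gain over sharing nothing. The vector $s[X]$ equals $s$ on $X$ and is zero elsewhere. The set of feasible vectors that vanish outside $X$ is $\mathcal S_X$.

### 2.1. Payoff functions and learning curves

Throughout, $A$ is non-decreasing, concave and continuously differentiable. An instance is **subadditive** if $A(s[X\cup Y])\le A(s[X])+A(s[Y])$ for all $s$ and all disjoint $X,Y$.

**Definition 2.1** (Learning curve). A *learning curve* is a bounded, increasing $C^2$ function $f$ on $[0,\infty)$ with $f(0)=0$ and $-L\le f''<0$ for some $L$. An *$f$-instance* is an instance with
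$$A(s)=\sum_{j=1}^m\lambda_j\, f\Big(\sum_i w_{ji}s_i\Big)$$
for some $m$ and some weights $\lambda_j,w_{ji}\ge0$.

Every $f$-instance is subadditive. The curve $1-(1+x)^{-\beta}$ covers the power-law payoffs and the fitted accuracies of Murhekar et al. The curve $1-e^{-x}$ covers their random coverage example.

Let $\bar f(x)=\int_0^1f'(tx)\,dt$, which is the average return $f(x)/x$ for $x>0$. It is $L$-Lipschitz and decreases strictly from $f'(0)$ to $0$. Let $Q(x)=\int_0^x\bar f$. For a price $q>0$, define
$$f^*(q)=\max_{x\ge0}\{f(x)-qx\}=\int_0^\infty (f'-q)_+,\qquad Q^*(q)=\max_{x\ge0}\{Q(x)-qx\}=\int_0^\infty(\bar f-q)_+ .$$
The constant in our results is
$$\kappa(f)=\inf_{0<q<f'(0)}\frac{Q^*(q)}{f^*(q)}.$$

**Lemma 2.2.** *Every learning curve has $1\le\kappa(f)\le2$. If $f'$ is convex, then $\kappa(f)=2$. Moreover, $\inf_f\kappa(f)=1$.*

### 2.2. Shapley value and Nash equilibrium

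For nonempty $X\subseteq N$, put $\omega_X=(|X|-1)!\,(n-|X|)!/n!$. The Shapley share of agent $i$ is
$$\varphi_i(s)=\sum_{X\ni i}\omega_X\big(A(s[X])-A(s[X\setminus i])\big),$$
and the shares sum to $A(s)$. Under $\mathcal M^{\mathsf{Shap}}$ she is paid $\varphi_i-a_i$. Her utility is therefore $u_i=\varphi_i-c_i$, and $\sum_iu_i=W$.

Let $\mathsf{NE}(X)\subseteq\mathcal S_X$ be the set of pure Nash equilibria when only the agents in $X$ may contribute. Contributing nothing gives utility zero, so $u_i\ge0$ and $W\ge0$ at every equilibrium. Define
$$P(s)=\sum_{X\ne\emptyset}\omega_XA(s[X]),\qquad \Psi=P-C,\qquad \Phi(X)=\max_{s\in\mathcal S_X}\Psi(s).$$
The next lemma collects standard facts about the potential $P$. Both lemmas of this section are proved in Appendix C.

**Lemma 2.3.**

*(i) $u_i(s)=\Psi(s)-\Psi(0,s_{-i})$.*

*(ii) $\mathsf{NE}(X)$ is the nonempty set of maximizers of $\Psi$ on $\mathcal S_X$. Each $s\in\mathsf{NE}(X)$ satisfies*
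$$\nabla P(s)\cdot(y-s)\le C(y)-C(s)\qquad\text{for all }y\in\mathcal S_X.\tag{1}$$

*(iii) On subadditive instances $P\ge A$, and hence $\Phi(N)\ge\mathsf{OPT}$.*

## 3. Mechanisms and Metrics for Client Selection

Two examples show what can happen when everyone is invited.

*Example 1.* Let $n=2$, $\tau_i=1$ and $c_i(s_i)=(\frac12-\varepsilon)s_i$. Let $A=g(s_1+s_2)$, where $g$ is smooth, concave and non-decreasing, $g(x)=x$ on $[0,1]$, and $g(2)=1+\varepsilon$. Since $\partial_i\varphi_i\ge\frac12$, the only equilibrium is $(1,1)$. Its welfare is $3\varepsilon$, whereas $\mathsf{OPT}\ge\frac12$.

*Example 2.* Let $n\ge2$, $a_i(s)=1-(1+\|s\|_1)^{-1}$, $\tau_i=3$ and $c_i(s_i)=ns_i/4$. Then $\mathsf{OPT}=n/4$, but the unique equilibrium has welfare at most $3$ (Appendix B).

**Definition 3.1** (Invitation mechanism). The server draws a set $X\subseteq N$ and announces it. It accepts data only from $X$ and makes the payments of $\mathcal M^{\mathsf{Shap}}$. The mechanism is *cost-agnostic* if the distribution of $X$ does not depend on the costs.

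Budget balance, individual rationality and full reciprocity ($a_i+\text{payment}=\varphi_i$) hold for every realization of $X$.

**Definition 3.2** (Welfare ratio). On an instance with $\mathsf{OPT}>0$,
$$\mathsf{Ratio}(\mathcal M)=\mathbb E_X\Big[\min_{s\in\mathsf{NE}(X)}W(s)\Big]\Big/\mathsf{OPT}.$$

## 4. $\mathcal M^{\mathsf{Harm}}$: A Reciprocal Mechanism with a Welfare Guarantee

**Definition 4.1.** The mechanism $\mathcal M^{\mathsf{Harm}}$ draws $k\in[n]$ with probability $1/(kH_n)$ and invites a uniformly random set of $k$ agents. The mechanism $\mathcal M^{\mathsf{Mix}}$ invites everyone with probability $H_n^{-1/2}$ and otherwise runs $\mathcal M^{\mathsf{Harm}}$.

### 4.1. Welfare on subadditive instances

**Theorem 4.2.** *On every subadditive instance, and for any choice of equilibria, $\mathcal M^{\mathsf{Harm}}$ has expected welfare at least $\Phi(N)/H_n\ge\mathsf{OPT}/H_n$.*

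*Proof.* Let $s\in\mathsf{NE}(X)$ and $i\in X$. By Lemma 2.3,
$$u_i(s)=\Phi(X)-\Psi(0,s_{-i})\ge\Phi(X)-\Phi(X\setminus i).$$
The set $X$ is drawn with probability $\omega_X/H_n$, and uninvited agents have utility zero. Hence
$$\mathbb E[u_i]\ge\frac1{H_n}\sum_{X\ni i}\omega_X\big(\Phi(X)-\Phi(X\setminus i)\big).$$
This sum is the Shapley value of $i$ in the cooperative game $\Phi$. These values add up to $\Phi(N)-\Phi(\emptyset)=\Phi(N)$, which is at least $\mathsf{OPT}$ by Lemma 2.3(iii). $\square$

**Implications.** For two agents, the guarantee rises from zero to $2/3$. For thirty agents, as in the experiments of Murhekar et al., it exceeds $1/4$. Subadditivity cannot be dropped (Example 3 in Appendix B).

### 4.2. Welfare for a given learning curve

**Theorem 4.3.** *For every learning curve $f$ and every $f$-instance with $n\ge2$ agents,*
$$\mathsf{Ratio}(\mathcal M^{\mathsf{Mix}})\ge\frac{\kappa(f)-O(1/\sqrt{\ln n})}{\ln n},$$
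*where the hidden constant depends only on $f$.*

*Proof Sketch.* If inviting everyone yields substantial welfare, the first branch of $\mathcal M^{\mathsf{Mix}}$ collects it. Otherwise competition is so strong that $\Phi(N)$ is at least about $\kappa(f)\,\mathsf{OPT}$, and Theorem 4.2 turns this larger potential into welfare. The dichotomy follows from an inequality for a single task that involves no costs (Lemma D.2), and so can be summed over tasks. The full proof is in Appendix D.

## 5. Optimality of the Lottery

Proofs for this section are in Appendix E.

**Theorem 5.1** (Knowing the costs does not help). *Fix a learning curve $f$ and $\varepsilon>0$. For all large $n$, there is an $f$-instance with identical agents and $\mathsf{OPT}>0$ such that*
$$W(s)\le\frac{\kappa(f)+\varepsilon}{\ln n}\,\mathsf{OPT}\qquad\text{for every }X\subseteq N\text{ and every }s\in\mathsf{NE}(X).$$

The instance is built so that what additional agents save by spreading the work, they lose by competing.

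A server might also limit how much each agent supplies. A **quota mechanism** draws and announces closed sets $M_i\subseteq[0,\tau_i]$ containing $0$, requires $s_i\in M_i$, and makes the payments of $\mathcal M^{\mathsf{Shap}}$. This covers invitations, caps and minimum contributions. Pure equilibria exist, since $\Psi$ attains its maximum on $\prod_iM_i$.

**Theorem 5.2** (Quotas do not help). *Fix a learning curve $f$ and $\varepsilon>0$, and let $n$ be large. For every cost-agnostic quota mechanism and every choice of pure equilibria, some $f$-instance with linear costs and $\mathsf{OPT}>0$ has expected welfare at most $(\kappa(f)+\varepsilon)\,\mathsf{OPT}/\ln n$.*

**Implications.** Together with Lemma 2.2, the four theorems determine the best worst-case welfare ratio.

| Instances | Best ratio |
|---|---|
| $f$-instances, for any fixed learning curve $f$ | $(\kappa(f)+o(1))/\ln n$ |
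| Any fixed power law, or random coverage | $(2+o(1))/\ln n$ |
| All subadditive instances | $(1+o(1))/\ln n$ |

Each row holds for invitation mechanisms, with or without knowledge of the costs, and for cost-agnostic quota mechanisms. The mechanism $\mathcal M^{\mathsf{Mix}}$ attains every row with a lottery that depends only on $n$.

## References

- Alkarmi, L., Chen, P.-Y., and Liu, M. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.
- Aumann, R. and Shapley, L. *Values of Non-Atomic Games*. Princeton, 1974.
- Bachrach, Y., Syrgkanis, V., and Vojnović, M. Incentives and efficiency in uncertain collaborative environments. arXiv:1308.0990, 2013.
- Casajus, A. Potential, value, and random partitions. *Economics Letters*, 2014.
- Ezra, T. Preprint on consumer surplus maximization, 2026. Result as reported by Goldner, Lundy, and Tsilivis, arXiv:2610.10516.
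- Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 1989.
- Hartline, J. and Roughgarden, T. Optimal mechanism design and money burning. *STOC*, 2008.
- Liu, H., Li, N., Li, W., Qi, Q., and Yu, C. Optimal contest design with entry restriction. arXiv:2502.09014, 2025.
- Mankiw, N. G. and Whinston, M. Free entry and social inefficiency. *RAND Journal of Economics*, 1986.
- Monderer, D. and Shapley, L. Potential games. *Games and Economic Behavior*, 1996.
- Moulin, H. The price of anarchy of serial, average and incremental cost sharing. *Economic Theory*, 2008.
- Murhekar, A., Song, J., Shahkar, P., Ray Chaudhury, B., and Mehta, R. You get what you give: Reciprocally fair federated learning. *ICML*, 2025.
- Neyman, A. Correlated equilibrium and potential games. *International Journal of Game Theory*, 1997.
- Ui, T. A Shapley value representation of potential games. *Games and Economic Behavior*, 2000.

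## A. Discussion and Conclusion

Our guarantees hold in expectation over the lottery. Theorem 4.2 applies to every $n$, while the error terms in the sharp constants decay slowly. We follow Murhekar et al. in using Nash equilibrium and an outside option of zero. In particular, an uninvited agent is treated like any non-contributor under $\mathcal M^{\mathsf{Shap}}$: she receives the model and pays her value for it.

Inviting fewer agents can reduce the amount of data collected, so a server that values data for its own sake may prefer to invite everyone more often. Our lower bounds concern invitations and quotas, and do not cover mechanisms that exchange further messages. The best ratio for each finite $n$ remains open.

## B. Examples

*Details of Example 2.* Let $f(x)=x/(1+x)$ and $S=\|s\|_1$. Then $W=nS(\bar f(S)-\frac14)$, whose maximum is $n/4$, attained at $S=1$.

The singleton terms make $P$ strictly concave, so the equilibrium is unique and hence symmetric. Since $W\ge0$, we have $S\le3$, so $s_i<\tau_i$. No agent gains by contributing more, which gives
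$$\frac n4\ge\partial_i\varphi_i(s)=\sum_{k=1}^nf'(kS/n)\ge n\bar f(S)-1 .$$
The last step compares a Riemann sum of the decreasing function $f'\in[0,1]$ with its integral. Thus $W\le S\le3$.

*Example 3* (Complementary data). Let $A(s)=\sqrt{(s_1+\varepsilon)(s_2+\varepsilon)}-\varepsilon$, $\tau_i=1$ and $c_i(s_i)=s_i/3$. Then $\mathsf{OPT}\ge\frac13$. With $S=s_1+s_2$, we have $A(s)\le S/2$ and $A(s[\{i\}])\le\sqrt{\varepsilon S}$, so $\Psi(s)\le\sqrt{\varepsilon S}-S/12$. Every equilibrium of every invited set has $\Psi\ge0$. Hence $S\le144\varepsilon$ and $W\le S/6\le24\varepsilon$.

## C. Proofs from Section 2

*Proof of Lemma 2.2.* Since $\bar f\ge f'$, we have $\kappa\ge1$.

Let $b=|f''(0)|$. Near zero, $f'(x)=f'(0)-bx+o(x)$ and $\bar f(x)=f'(0)-bx/2+o(x)$. For $q=f'(0)-h$ and $h\to0$, this gives $f^*(q)\sim h^2/(2b)$ and $Q^*(q)\sim h^2/b$. Hence $\kappa\le2$.

If $f'$ is convex, Jensen's inequality gives $\bar f(x)\ge f'(x/2)$. Then $Q^*\ge2f^*$, so $\kappa=2$.

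Finally, consider the learning curves with $f_k'(x)=1/(1+e^{k(x-1)})$ for $k\ge1$. They satisfy $f_k\le\min(x,2)$ and converge uniformly to $\min(x,1)$. For fixed $q\in(0,1)$, we get $f_k^*(q)\to1-q$ and, by dominated convergence, $Q_k^*(q)\to\ln(1/q)$. The ratio of these limits tends to $1$ as $q\to1$. $\square$

*Proof of Lemma 2.3.* (i) The terms with $i\notin X$ cancel in $P(s)-P(0,s_{-i})$, and the others sum to $\varphi_i(s)$.

(ii) By (i), every maximizer of $\Psi$ on the compact set $\mathcal S_X$ is an equilibrium. Conversely, let $s\in\mathsf{NE}(X)$, $y\in\mathcal S_X$ and $i\in X$. For $t\in(0,1]$, agent $i$ does not gain by moving to $s_i+t(y_i-s_i)$. By convexity of $c_i$,
$$P(s_i+t(y_i-s_i),s_{-i})-P(s)\le t\,(c_i(y_i)-c_i(s_i)).$$
Dividing by $t$, letting $t\to0$ and summing over $i$ gives (1). Since $P$ is concave, (1) implies $\Psi(y)\le\Psi(s)$.

(iii) A uniformly random permutation of $N$ has a cycle with element set $X$ with probability $\omega_X$. Thus $P(s)$ is the expectation of $\sum_BA(s[B])$, taken over the cycles $B$. The cycles partition $N$, so subadditivity makes each such sum at least $A(s)$. $\square$

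## D. Proofs from Section 4

Fix a learning curve $f$, and write $\kappa=\kappa(f)$ and $M=\sup f$. For $x\in\mathbb R^n_{\ge0}$, let $S=\|x\|_1$, and let $P_f$ be the potential of $A(x)=f(\|x\|_1)$. For $t\in[0,1]$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli($t$) variables, and put $Z_i=\sum_{k\ne i}\xi_kx_k$. Since $\omega_X=\int_0^1t^{|X|-1}(1-t)^{n-|X|}dt$,
$$P_f(x)=\int_0^1\mathbb E f\Big(\sum_k\xi_kx_k\Big)\frac{dt}t,\qquad \pi_i(x):=\partial_iP_f(x)=\int_0^1\mathbb Ef'(x_i+Z_i)\,dt .\tag{2}$$
In particular, $f'(S)\le\pi_i(x)\le f'(0)$.

The first lemma quantifies the familiar fact that small players are paid the average return (Aumann & Shapley, 1974).

**Lemma D.1.** *For all $x$ and $i$, $\;|\pi_i(x)-\bar f(S)|\le L\|x\|_2$ and $P_f(x)\ge Q(S)-L\|x\|_2^2/4$.*

*Proof.* We have
$$\mathbb E(x_i+Z_i-tS)^2=(1-t)^2x_i^2+t(1-t)\sum_{k\ne i}x_k^2\le\|x\|_2^2 .$$
Hence $|\mathbb Ef'(x_i+Z_i)-f'(tS)|\le L\|x\|_2$. Integrating over $t$ gives the first claim.

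By Taylor's theorem, $\mathbb Ef(\sum_k\xi_kx_k)\ge f(tS)-\frac L2t(1-t)\|x\|_2^2$. Integrating against $dt/t$ gives the second. $\square$

Define
$$V(x)=P_f(x)-f(S),\qquad U(x)=f(S)-\sum_ix_i\pi_i(x),\qquad \pi(x)=\min_i\pi_i(x).$$
Lemma 2.3(iii) gives $V\ge0$. The Shapley shares $\int_0^1\mathbb E[f(x_i+Z_i)-f(Z_i)]\,dt$ sum to $f(S)$, so integration by parts gives
$$U(x)=\sum_i\int_0^1\mathbb E\int_0^{x_i}y\,|f''(y+Z_i)|\,dy\,dt\ \ge0.\tag{3}$$

**Lemma D.2.** *There is a constant $K$, depending only on $f$, such that for all $n$, all $x\in\mathbb R_{\ge0}^n$ and all $\varepsilon\in(0,1]$,*
$$\kappa f^*(\pi(x))\le(1+\varepsilon)V(x)+\frac K\varepsilon\,U(x).$$

*Proof.* Choose $R\ge2$ with $f(1)\int_0^1(1-e^{-tR})\,dt/t\ge3M$. This is possible because the integral tends to infinity with $R$. Put
$$\ell=\min_{[0,R]}|f''|>0,\qquad K=\max\Big\{\frac{8RM}\ell,\ \frac L\ell+\frac{8L^2}{\ell^2}\Big\}.$$
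Let $\tilde x_i=\min(x_i,1)$ and $\tilde S=\sum_i\tilde x_i$. The left side of the claim is at most $2M$. We distinguish three cases.

*Case 1: $\tilde S\ge R$.* Concavity of $f$ and the union bound give
$$f\Big(\sum_k\xi_kx_k\Big)\ge f(1)\min\Big(1,\sum_k\xi_kx_k\Big)\ge f(1)\Big(1-\prod_k(1-\xi_k\tilde x_k)\Big).$$
The expectation of the right side is at least $f(1)(1-e^{-tR})$. By (2), $P_f(x)\ge3M$. So $V\ge2M$, and the claim holds.

*Case 2: $\tilde S<R$, and $x_i>1$ for some $i$.* By Markov's inequality, $\sum_{k\ne i}\xi_k\tilde x_k<1$ with probability at least $1-tR$. On this event no selected coordinate was truncated, so $Z_i<1$. Keeping only $y\le1$ and $t\le1/R$ in the $i$th term of (3),
$$U\ge\frac\ell2\int_0^{1/R}(1-tR)\,dt=\frac\ell{4R}.$$
So $KU\ge2M$, and the claim holds.

*Case 3: $S=\tilde S<R$.* Every argument of $f''$ in (3) lies in $[0,R]$, so
$$\|x\|_2^2\le2U/\ell.\tag{4}$$
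Let $G=Q(S)-f(S)=Q^*(\bar f(S))$. Then
$$\kappa f^*(\bar f(S))\le G,\qquad \frac{\ell S^2}4\le G,\qquad G\le V+\frac{LU}{2\ell}.\tag{5}$$
The first bound follows from the definition of $\kappa$. The second follows by integrating $\bar f(z)-f'(z)=\frac1z\int_0^zy|f''(y)|\,dy\ge\ell z/2$ over $[0,S]$. The third combines Lemma D.1 with (4).

Since $\pi(x)\ge f'(S)$, the maximum defining $f^*(\pi(x))$ is attained in $[0,S]$. Lemma D.1 therefore gives
$$f^*(\pi(x))\le f^*(\bar f(S))+L\|x\|_2S.$$
By the AM–GM inequality, $\kappa\le2$, (4) and (5),
$$\kappa L\|x\|_2S\le\frac{\varepsilon\ell S^2}4+\frac{\kappa^2L^2\|x\|_2^2}{\varepsilon\ell}\le\varepsilon G+\frac{8L^2}{\varepsilon\ell^2}U .$$
Combining these bounds,
$$\kappa f^*(\pi(x))\le(1+\varepsilon)G+\frac{8L^2}{\varepsilon\ell^2}U\le(1+\varepsilon)V+\Big(\frac L\ell+\frac{8L^2}{\varepsilon\ell^2}\Big)U.\qquad\square$$

*Proof of Theorem 4.3.* Let $s$ be an equilibrium in $\mathsf{NE}(N)$ of least welfare. For each task $j$, put $x^j=(w_{ji}s_i)_{i\in N}$. Then
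$$P(s)=\sum_j\lambda_jP_f(x^j),\qquad \partial_iP(s)=\sum_j\lambda_jw_{ji}\pi_i(x^j).$$
It follows that $\nabla P(s)\cdot s=A(s)-\sum_j\lambda_jU(x^j)\le A(s)$. Taking $y=0$ in (1) gives $C(s)\le\nabla P(s)\cdot s$. Hence
$$\sum_j\lambda_jU(x^j)\le W(s),\qquad \sum_j\lambda_jV(x^j)=P(s)-A(s)\le P(s)-C(s)=\Phi(N).\tag{6}$$

Every feasible $y$ satisfies $\nabla P(s)\cdot y\ge\sum_j\lambda_j\pi(x^j)\sum_iw_{ji}y_i$. So (1) gives
$$W(y)\le\big[A(y)-\nabla P(s)\cdot y\big]+\big[\nabla P(s)\cdot s-C(s)\big]\le\sum_j\lambda_jf^*(\pi(x^j))+W(s).$$
Take $y$ optimal and multiply by $\kappa\le2$. Applying Lemma D.2 to each task and using (6),
$$\kappa\,\mathsf{OPT}\le(1+\varepsilon)\Phi(N)+\frac{K+2}{\varepsilon}\,W(s).$$

For large $n$ we may choose $\varepsilon=(K+2)/\sqrt{H_n}\le1$. The right side is then at most $(1+\varepsilon)\big(\Phi(N)+\sqrt{H_n}\,W(s)\big)$. Let $\eta=H_n^{-1/2}$. By Theorem 4.2, the expected welfare of $\mathcal M^{\mathsf{Mix}}$ is at least
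$$\eta W(s)+\frac{1-\eta}{H_n}\Phi(N)\ \ge\ \frac{1-\eta}{H_n}\Big(\Phi(N)+\sqrt{H_n}\,W(s)\Big)\ \ge\ \frac{1-\eta}{1+\varepsilon}\cdot\frac{\kappa\,\mathsf{OPT}}{H_n}.$$
Since $H_n=\ln n+O(1)$, this proves the theorem. The finitely many smaller $n$ are absorbed in the hidden constant. $\square$

## E. Proofs from Section 5

**Common setup.** Fix $q_0\in(0,f'(0))$ with $Q^*(q_0)/f^*(q_0)<\kappa(f)+\varepsilon$, and define $D$ by $\bar f(D)=q_0$. Since $f'(D)<q_0$, the maximizer $Y$ of $f(x)-q_0x$ is less than $D$. Asymptotic notation refers to $n\to\infty$ with $f$ and $q_0$ fixed.

Every agent has payoff $f(\|s\|_1)/n$ and capacity $\tau=(\ln n)^{-3}$, so $A(s)=f(\|s\|_1)$. All marginal costs will be at least $q_0$. An equilibrium $s$ with total $S$ then has $0\le W(s)\le f(S)-q_0S$, so $S\le D$.

For $y\in[0,\tau]$, the vector $(y,s_{-i})$ has squared norm at most $\tau(D+\tau)$ and total within $\tau$ of $S$. By Lemma D.1,
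$$\big|\partial_i\varphi_i(y,s_{-i})-\bar f(S)\big|\le\delta:=L\sqrt{\tau(D+\tau)}+L\tau=o(1/\ln n).\tag{7}$$

*Proof of Theorem 5.1.* Define
$$\nu=\frac{Q^*(q_0)}{\ln(n\tau/D)},\qquad \sigma(q)=\tau\,e^{-Q^*(q)/\nu}\quad\text{for }q_0\le q\le f'(0).$$
The function $\sigma$ increases continuously and strictly from $D/n$ to $\tau$. Give every agent the convex cost $c$ with $c(0)=0$, with $c'=q_0$ on $[0,D/n]$, and with $c'=\sigma^{-1}$ on $[D/n,\tau]$. Letting each agent contribute $Y/n$ shows that $\mathsf{OPT}\ge f^*(q_0)$.

Fix $X$ and $s\in\mathsf{NE}(X)$. If $S=0$, the welfare is zero, so assume $S>0$. Put $q=\bar f(S)-\delta$. By (7), each $i\in X$ has
$$u_i(s)\le2\delta s_i+\int_0^\tau(q-c'(y))_+\,dy .$$
We claim that the integral is at most $\nu s_i/S$. It vanishes if $q\le q_0$, so suppose $q>q_0$. By Fubini's theorem it equals $\int_{q_0}^q\sigma(z)\,dz$.

Since $\bar f\ge q$ on $[0,S]$, every $z\in[q_0,q]$ satisfies $Q^*(z)-Q^*(q)\ge S(q-z)$. Therefore
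$$\int_{q_0}^q\sigma(z)\,dz\le\sigma(q)\int_{q_0}^qe^{-S(q-z)/\nu}\,dz\le\frac{\nu\,\sigma(q)}S .$$
For $y<\sigma(q)$, (7) gives $c'(y)<q\le\partial_i\varphi_i(y,s_{-i})$. Agent $i$'s utility is thus strictly increasing on $[0,\sigma(q)]$, so $s_i\ge\sigma(q)$. This proves the claim.

Summing over $i\in X$,
$$W(s)\le2\delta D+\nu=\frac{Q^*(q_0)+o(1)}{\ln n}.$$
The theorem follows from $\mathsf{OPT}\ge f^*(q_0)$ and the choice of $q_0$. $\square$

*Proof of Theorem 5.2.* We draw the costs at random. Let $\theta_0=2D/(n\tau)$ and $\Lambda=\ln(1/\theta_0)=(1-o(1))\ln n$. Draw $\theta\in[\theta_0,1]$ with density $1/(\Lambda\theta)$. Given $\theta$, each agent is independently *cheap* with probability $\theta$. Cheap agents have cost $q_0s_i$. The others have cost $2f'(0)s_i$, and by (2) they contribute nothing.

The quotas are independent of the costs, so we may fix them. Let $b_i=\max M_i$, and let $B$ be the sum of $b_i$ over the cheap agents. Every equilibrium has $W=S(\bar f(S)-q_0)$. If some cheap agent has $s_i<b_i$, she does not gain by moving to $b_i$. Then (7) gives $\bar f(S)-q_0\le\delta$, so $W\le\delta D$. Otherwise $S=B$. In both cases,
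$$W\le g(B)+\delta D,\qquad\text{where } g(x)=(f(x)-q_0x)_+ .$$
The function $g$ is bounded and $f'(0)$-Lipschitz, and it vanishes on $[D,\infty)$.

Given $\theta$, the variable $B$ has mean $\mu=\theta\sum_ib_i$ and variance at most $\tau\mu$. If $\mu<2D$, then $\mathbb E|B-\mu|\le\sqrt{2D\tau}$. If $\mu\ge2D$, Chebyshev's inequality gives
$$\Pr[B\le D]\le4\tau/\mu\le2\tau/D.\tag{8}$$
In either case $\mathbb E[g(B)\mid\theta]\le g(\mu)+O(\sqrt\tau)$, uniformly over the quotas. Averaging over $\theta$,
$$\mathbb E[W]\le\frac1\Lambda\int_0^\infty\frac{g(x)}x\,dx+O(\sqrt\tau)=\frac{Q^*(q_0)+o(1)}{\ln n}.$$

Now apply (8) with every $b_i$ replaced by $\tau$, so that $\mu\ge2D$ for all $\theta$. With probability at least $1-2\tau/D$, the cheap agents have total capacity above $D>Y$. Hence $\mathbb E[\mathsf{OPT}]\ge(1-o(1))f^*(q_0)$.

For large $n$, averaging also over the quotas gives $\mathbb E[W]<\frac{\kappa(f)+\varepsilon}{\ln n}\,\mathbb E[\mathsf{OPT}]$. Some cost profile therefore satisfies this strict inequality, with the expectation taken over the quotas alone. That profile has $\mathsf{OPT}>0$, because $W\ge0$. $\square$
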